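# Sharp bounds on error rebounds of methods for the nearest common solution of equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hybrid and viscosity methods approximate the solution nearest to the starting point, but their error $D_n$ can rise again after it has been small. The paper determines how much of this rebound is unavoidable. We consider pseudomonotone Lipschitz-type equilibrium problems and quasi-nonexpansive mappings in a Hilbert space, under the usual convexity and weak closedness conditions. A parallel hybrid method which retains one halfspace per iteration satisfies
$$D_m^2\le \tfrac12 D_n\Big(D_n+\sqrt{4D_0^2-3D_n^2}\Big),\qquad m\ge n,$$
and its error has finite quadratic variation. In dimension at least three, both estimates are optimal among all deterministic or randomized methods which find nearest minimizers of convex functions from proximal and local information. Each such method has a problem with a unique solution on which, almost surely, $D_m>\sqrt{D_0D_n}$ for arbitrarily large $n<m$ and the trajectory has infinite length. The dimension is sharp: in the plane, given a ball containing the fixed points, the nearest fixed point of a demiclosed quasi-nonexpansive mapping can be approximated with nonincreasing error. Two parallel algorithms of Hieu, Thai and Kumam are shown not to attain the optimal bound.

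**Keywords** Equilibrium problem · Fixed point problem · Hybrid method · Viscosity method · Best approximation · Lower bound

**Mathematics Subject Classification** 90C33 · 47J25 · 65K10

## 1 Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. For a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, $EP(f,C)$ is the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. We study methods for the following problem.

**Problem 1.1** Given $x_0\in H$, bifunctions $f_1,\dots,f_N$ and quasi-nonexpansive mappings $S_1,\dots,S_N:C\to C$, find
$$x^*=P_\Omega(x_0),\qquad\text{where }\ \Omega=\bigcap_{i=1}^N\big(EP(f_i,C)\cap Fix(S_i)\big)\neq\emptyset .$$

The hybrid method for problems of this kind goes back to Haugazeau [7], see also [2, 10]. Building on a variant due to Malitsky and Semenov [9], Hieu, Thai and Kumam [8, Algorithm 3.1] proposed the parallel scheme below. We fix its initialization so that all its halfspaces contain $\Omega$ from the first step on.

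**Algorithm 1.1** Take $y_0^i\in C$ and $x_1=x_0$. For $i=1,\dots,N$, put
$$y_{n+1}^i=\operatorname*{argmin}_{y\in C}\Big\{\lambda f_i(y_n^i,y)+\tfrac12\|x_n-y\|^2\Big\},\qquad n\ge0,\tag{1}$$
and, for $n\ge1$,
$$\begin{cases}
z_{n+1}^i=\gamma_ny_{n+1}^i+(1-\gamma_n)S_iy_{n+1}^i,\\
\varepsilon_n^i=\kappa\|x_n-x_{n-1}\|^2+2\lambda c_1\|y_n^i-y_{n-1}^i\|^2-\big(1-\frac1\kappa-2\lambda c_2\big)\|y_{n+1}^i-y_n^i\|^2,\\
C_n=\bigcap_i\big\{v\in H:\|z_{n+1}^i-v\|^2\le\|y_{n+1}^i-v\|^2\le\|x_n-v\|^2+\varepsilon_n^i\big\},\\
Q_n=\{v\in H:\langle x_0-x_n,v-x_n\rangle\le0\}.
\end{cases}\tag{2}$$
Then set $x_{n+1}=P_{C_n\cap Q_n}(x_0)$. The parameters are specified in Sect. 3.

The same authors proposed a viscosity linesearch method and compared the two through the errors $D_n=\|x_n-x^*\|$. In their experiments [8, Sect. 5], Algorithm 1.1 was the faster method but its error was not monotone, whereas that of the viscosity method was. This observation suggests a question: *once the error has been small, how far and how often can it rise again, and how much of this can be avoided by a better method?*

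For a method, a class of problems and $\delta\in(0,1)$, define the *rebound modulus* $R(\delta)$ as the least $r\in[0,\infty]$ such that, on every problem of the class with $D_0>0$,
$$D_n\le\delta D_0\quad\Longrightarrow\quad D_m\le rD_0\ \text{ for all }m\ge n.$$
For a randomized method, the implication is required almost surely.

Several earlier results are related to the question. Metric projections depend on the set in a $\frac12$-Hölder manner [5], which suggests the exponent below but says nothing about what an algorithm is forced to do. Torralba [15] and, for smooth functions, Bolte and Pauwels [4] constructed Tikhonov paths of infinite length. These are the closest results known to us, and they concern one particular way of approaching $x^*$. By contrast, proximal sequences for convex minimization in $\mathbb R^d$ have finite length when a minimizer exists [6], but their limit need not be the nearest one. Neumann [12] studied the noncomputability of rates for Halpern-type iterations. Movement costs over explicitly given nested sets appear in online optimization, see for instance [13].

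Put
$$R_*(\delta)=\Big(\tfrac12\delta\big(\delta+\sqrt{4-3\delta^2}\big)\Big)^{1/2}.$$
Our results are the following.

(a) Under the assumptions of [8], keeping the old halfspaces $Q_n$ in Algorithm 1.1 gives $R\le R_*$ and an error of finite quadratic variation (Theorem 3.1).

(b) If $\dim H\ge3$, then $R\ge R_*$ for every black-box method, randomized or not, which finds nearest minimizers of convex functions (Theorem 4.2). This follows from a description of the patterns that no such method can avoid (Theorem 4.1).

(c) Under the same assumptions, a single problem produces infinitely many rebounds above $\sqrt{D_0D_n}$ and infinite $p$-variation of the error for every $p<2$ (Theorem 4.3).

(d) If $\dim H\le2$, the nearest fixed point of a demiclosed quasi-nonexpansive mapping can be approximated with nonincreasing error, provided that a ball containing the fixed points is known (Theorem 5.1).

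(e) Over the problems allowed in [8], Algorithm 1.1 has $R(\delta)=\sqrt{\delta(2-\delta)}$ if $\dim H\ge2$, while the viscosity method has $R(\delta)\ge1$ already on the real line. Their order in the worst case is thus opposite to the observed one.

Section 2 contains the geometric lemmas. Sections 3, 4 and 5 prove (a), (b)–(c) and (d), respectively, and Sect. 6 gives the examples behind (e).

## 2 Preliminaries

After a translation, we assume from now on that $x_0=0$. We write $d_K$ for the distance to a set $K$. For a nonempty closed convex set $K$ and $p\in K$, it is standard [3] that
$$p=P_K(0)\iff\langle p,v-p\rangle\ge0\quad\forall v\in K.\tag{3}$$
Expanding the squares gives, for $p,q\in H$,
$$\langle p,q-p\rangle\ge0\iff\|q-p\|^2\le\|q\|^2-\|p\|^2\iff\|p-\tfrac q2\|\le\tfrac12\|q\|.\tag{4}$$

**Definition 2.1** A finite sequence $p_1,\dots,p_k$ in $H$ is a *chain* if $\langle p_i,p_j-p_i\rangle\ge0$ whenever $i<j$.

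**Lemma 2.1** *Let $p_1,\dots,p_k,z$ be a chain, $d=\|z\|$ and $a_j=\|z-p_j\|$. Then $a_j\le d$ for all $j$, and*

(i) $\sum_{j<k}\|p_{j+1}-p_j\|^2\le a_1(2d-a_1)$;

(ii) $a_j^2\le\frac12a_i\big(a_i+\sqrt{4d^2-3a_i^2}\big)$ *for $i\le j$.*

*Proof* By (4), $a_j^2+\|p_j\|^2\le d^2$. Also by (4), the sum in (i) is at most $\|p_k\|^2-\|p_1\|^2\le d^2-(d-a_1)^2$.

For (ii), put $s=\|p_j\|$. Since $\langle p_j,z-p_j\rangle\ge0$ and $\|p_i-p_j/2\|\le s/2$,
$$a_j^2+\tfrac{s^2}4\le\|z-\tfrac{p_j}2\|^2\le\big(a_i+\tfrac s2\big)^2 .$$
Hence $a_j^2\le\min\{a_i^2+a_is,\ d^2-s^2\}$. The first term is nondecreasing in $s\ge0$ and the second is decreasing. They agree at $s=\frac12\big(\sqrt{4d^2-3a_i^2}-a_i\big)\ge0$, and their common value is the claimed bound. □

Let $s(\delta)=\frac12(\sqrt{4-3\delta^2}-\delta)$. This function decreases from $1$ to $0$ on $[0,1]$, and
$$R_*(\delta)^2=\delta^2+\delta s(\delta)=1-s(\delta)^2.\tag{5}$$
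So $R_*$ is continuous and increasing. Moreover,
$$\delta<R_*(\delta)^2\le\tfrac2{\sqrt3}\,\delta,\qquad R_*(\delta)^2<\delta(2-\delta)\qquad(0<\delta<1).\tag{6}$$
The two strict inequalities reduce to $\delta^2<\delta$ and $(1-\delta)^2>0$. The remaining one follows from the Cauchy–Schwarz inequality, with equality at $\delta=1/\sqrt3$.

**Lemma 2.2** *Let $\Pi$ be a two-dimensional subspace, $0\ne z\in\Pi$ and $\delta\in(0,1)$. There is a chain $p,q,z$ of nonzero points of $\Pi$ with $\|z-p\|=\delta\|z\|$ and $\|z-q\|=R_*(\delta)\|z\|$.*

*Proof* We may assume $\|z\|=1$. Put $s=s(\delta)$. By (5), there is an orthonormal basis $e_1,e_2$ of $\Pi$ with $z=se_1+R_*(\delta)e_2$. Let $q=se_1$. Again by (5), $z-q/2=(\delta+s/2)u$ for a unit vector $u$, and $\langle q,u\rangle>0$.

Put $p=q/2+su/2$. Then $z-p=\delta u$ and $\langle p,z-p\rangle>0$. Finally, $\langle q,z-q\rangle=0$, and $\langle p,q-p\rangle=0$ because $\|p-q/2\|=s/2$. □

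**Lemma 2.3** *Let $\Pi$ and $z$ be as in Lemma 2.2, and let $U$ be a neighbourhood of $z$ in $\Pi$. There is $c>0$ such that, for every small $\theta>0$, the set $U$ contains a chain $p_1,\dots,p_{2k},z$ of nonzero points with*
$$k\ge c\theta^{-2},\qquad\|z-p_{2j}\|-\|z-p_{2j-1}\|\ge2c\theta\quad(1\le j\le k).$$

*Proof* Use polar coordinates $(r,\vartheta)$ on $\Pi$ in which $z$ has angle $0$. Choose $\alpha\in(0,\pi/4)$ and $0<r_0<r_1<\|z\|\cos2\alpha$ so that the polar rectangle $[r_0,r_1]\times[\alpha,2\alpha]$ lies in $U$.

For $\theta\le\alpha$, let $p_j$ have radius $r_0(\cos\theta)^{-j}$. Let its angle be $\alpha$ for odd $j$ and $\alpha+\theta$ for even $j$. Take the largest $k$ with $\|p_{2k}\|\le r_1$. Then $k\theta^2\to\log(r_1/r_0)$ as $\theta\to0$. For $i<j\le 2k$ and $l\le 2k$,
$$\langle p_i,p_j\rangle\ge\|p_i\|\|p_j\|\cos\theta\ge\|p_i\|^2,\qquad\langle p_l,z\rangle\ge\|p_l\|\|z\|\cos2\alpha\ge\|p_l\|^2,$$
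so we have a chain.

On the rectangle, the distance to $z$ is $1$-Lipschitz in $r$, and its derivative in $\vartheta$ has a positive lower bound. From $p_{2j-1}$ to $p_{2j}$, the angle grows by $\theta$ and the radius by $O(\theta^2)$. The claim follows for small enough $c$. □

## 3 Parallel hybrid method with retained halfspaces

We work under the hypotheses of [8, Sect. 3], imposed for each $i$.

**Condition 1**

A1. $f_i(x,x)=0$, and $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$.

A2. $f_i(x,y)+f_i(y,z)\ge f_i(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ on $C$, where $c_1,c_2>0$.

A3. $f_i(\cdot,y)$ is weakly sequentially upper semicontinuous.

A4. $f_i(x,\cdot)$ is convex and subdifferentiable on $C$.

**Condition 2**

B1. $\|S_ix-v\|\le\|x-v\|$ for $x\in C$ and $v\in Fix(S_i)$.

B2. If $u_n\rightharpoonup u$ and $S_iu_n-u_n\to0$, then $S_iu=u$ (demiclosedness at zero).

**Condition 3**

C1. $0<\lambda<\frac1{2(c_1+c_2)}$ and $\kappa>\frac1{1-2\lambda(c_1+c_2)}$.

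C2. $\gamma_n\in(0,1)$ and $\liminf\gamma_n(1-\gamma_n)>0$.

Under these conditions $\Omega$ is closed and convex.

**Algorithm 3.1** Initialize as in Algorithm 1.1. For $n\ge1$:

**Step 1.** Compute (1) and (2), in parallel over $i$.

**Step 2.** Compute $x_{n+1}=P_{C_n\cap Q_1\cap\dots\cap Q_n}(x_0)$.

The bifunctions and mappings are used exactly as in Algorithm 1.1, and the projection gains one linear constraint per iteration, whatever $N$ is. Accumulating halfspaces is the idea of the shrinking projection method [14]. The convergence proof below combines the Cauchy argument of [1] with the estimates of [8]. Our contribution in this section is only the rebound estimate.

**Lemma 3.1** [8, Lemma 3.1] *Under Conditions 1–3, formulas (1) and (2) imply*

(i) $\langle y_{n+1}^i-x_n,y-y_{n+1}^i\rangle\ge\lambda\big(f_i(y_n^i,y_{n+1}^i)-f_i(y_n^i,y)\big)$ *for $y\in C$ and $n\ge0$;*

(ii) $\Omega\subset C_n$ *for $n\ge1$.*

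The proof in [8] uses (1) at the indices $n-1$ and $n$. It does not depend on how the points $x_n$ are produced.

**Theorem 3.1** *Assume Conditions 1–3 and $\Omega\ne\emptyset$. The iterates of Algorithm 3.1 converge strongly to $x^*$, and every finite subsequence of them, followed by $x^*$, is a chain. Consequently,*
$$D_m^2\le\tfrac12D_n\Big(D_n+\sqrt{4D_0^2-3D_n^2}\Big)\le\tfrac2{\sqrt3}D_0D_n\qquad(m\ge n),\tag{7}$$
*so that $R\le R_*$. Moreover, for all $n_1<n_2<\cdots$,*
$$\sum_j(D_{n_{j+1}}-D_{n_j})^2\le\sum_j\|x_{n_{j+1}}-x_{n_j}\|^2\le D_{n_1}(2D_0-D_{n_1}).\tag{8}$$

*Proof* We have $Q_1=H$. If $\Omega\subset Q_1\cap\dots\cap Q_n$, then Lemma 3.1(ii) shows that $x_{n+1}$ is defined, and (3) gives $\Omega\subset Q_{n+1}$. So $x^*\in Q_n$ for all $n$. Since also $x_m\in Q_n$ for $m>n$, the chain property holds. Lemma 2.1 and (6) now yield (7) and (8).

By (4), $\|x_m-x_n\|^2\le\|x_m\|^2-\|x_n\|^2$ for $m>n$, and $\|x_n\|\le\|x^*\|$. Hence $x_n$ converges strongly to some $\bar x$ with $\|\bar x\|\le\|x^*\|$. It remains to show that $\bar x\in\Omega$.

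Fix $i$ and omit it from the notation. Put $a=1-\frac1\kappa-2\lambda c_2$, $b=2\lambda c_1$ and $t_n=\|y_n-y_{n-1}\|^2$. Then $a>b>0$ by C1. From $x_{n+1}\in C_n$,
$$0\le\|z_{n+1}-x_{n+1}\|^2\le\|y_{n+1}-x_{n+1}\|^2\le bt_n-at_{n+1}+o(1).$$
Thus $t_{n+1}\le(b/a)t_n+o(1)$, which gives $t_n\to0$. It follows that $y_n,z_n\to\bar x$, and so $\bar x\in C$. Since $(1-\gamma_n)(Sy_{n+1}-y_{n+1})=z_{n+1}-y_{n+1}\to0$, conditions C2 and B2 give $S\bar x=\bar x$.

By A2 and Lemma 3.1(i) at the index $n-1$,
$$\lambda f(y_n,y_{n+1})\ge\langle y_n-x_{n-1},y_n-y_{n+1}\rangle-\lambda c_1t_n-\lambda c_2t_{n+1},$$
and the right side tends to $0$. Lemma 3.1(i) at the index $n$ then gives $\liminf f(y_n,y)\ge0$ for every $y\in C$. By A3, $\bar x\in EP(f,C)$. □

**Remark 3.1** For $0<a<b$, inequality (8) shows that the error passes from a value at most $a$ to a value at least $b$ no more than $2D_0a/(b-a)^2$ times.

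## 4 Lower bounds for arbitrary methods

Let $B$ be the closed ball of radius $2$ centred at $x_0=0$. A *test function* is a continuous convex function $\varphi:H\to[0,\infty)$ whose zero set is nonempty and contained in $B$. It defines an instance of Problem 1.1 by
$$C=H,\qquad N=1,\qquad f(x,y)=\varphi(y)-\varphi(x),\qquad S=\operatorname{prox}_\varphi .$$
Conditions 1 and 2 hold for any $c_1,c_2>0$, and $\Omega$ is the zero set of $\varphi$.

A *query* is a pair $(u,\mu)\in H\times[0,\infty)$. Its *answer* consists of the point
$$w=\operatorname*{argmin}_y\big\{\mu\varphi(y)+\tfrac12\|u-y\|^2\big\}$$
and the germ of $\varphi$ at $w$. With $\mu=0$, one obtains values, subdifferentials and all other local information at $u$. With $\mu>0$, one obtains $S$ and the solutions of the subproblems (1).

**Definition 4.1** A *method* chooses its $n$th query from the first $n-1$ answers and its iterate $x_n$ from the first $n$ answers. The rules are arbitrary and may depend on a random seed. For each fixed test function, the queries, the points $w_n$ and the iterates are assumed measurable in the seed. The method is *admissible* if $x_n\to P_\Omega(0)$ strongly, almost surely, for every test function.

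A method making finitely many queries per iteration fits this definition after its iterates are repeated, which does not affect our conclusions. In particular, Algorithms 1.1 and 3.1 are admissible.

Fix an admissible method and a finite-dimensional subspace $E\subset H$. We use a resisting oracle in the sense of Nemirovsky and Yudin [11]. The idea is to keep the zero set thin enough for the queries to miss it. Once the method has approached its nearest point, the zero set can then be reduced without changing the earlier answers.

A *stage* is a triple $\sigma=(\varphi,M,\tau)$ in which

- $M\subset E\cap B$ is compact and convex, with nonempty interior relative to $E$;
- $\varphi\le d_M^2$ is a test function with zero set $M$;
- $0<\tau\le1$.

With $g(x)=(\|x\|+2)^2$, let $[\sigma]$ be the set of test functions $\psi$ such that
$$\varphi\le\psi\le\max\{\varphi,\tau g\}.$$
A *refinement* of $\sigma$ is a stage obtained by finitely many replacements of the form
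$$(\varphi,M,\tau)\longmapsto\big(\max\{\varphi,\tau d_{M'}^2\},\,M',\,\tau'\big),\qquad M'\subset M,\quad0<\tau'\le\tau.\tag{9}$$
Here $M'$ is any compact convex subset of $M$ with nonempty interior in $E$. Since $d_M^2\le d_{M'}^2\le g$, the result $\sigma'$ is a stage and $[\sigma']\subset[\sigma]$.

For successive refinements $\sigma_k=(\varphi_k,M_k,\tau_k)$, the *limit function* $\varphi_\infty=\sup_k\varphi_k$ is convex and bounded by $g$, hence continuous. Its zero set is $\bigcap_kM_k\ne\emptyset$, and it belongs to every $[\sigma_k]$.

Let $G_n(\sigma)$ be the event that the run on $\varphi$ satisfies $\varphi(w_j)>\tau g(w_j)$ for $j=1,\dots,n$. On this event, every $\psi\in[\sigma]$ coincides with $\varphi$ near $w_1,\dots,w_n$. Local minimizers of convex functions are global, so induction on $j$ gives:
$$\text{on }G_n(\sigma),\text{ all }\psi\in[\sigma]\text{ produce the same first }n\text{ answers and iterates.}\tag{10}$$

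In the next three lemmas, $e\in E$ is a unit vector and $\Pi=E\cap e^\perp$. A stage is *over $K$* if $M=K+Je$, where $K\subset\Pi$ and $J$ is a nondegenerate compact interval. Superscripts indicate the function on which the method is run.

**Lemma 4.1** *For $n\ge0$ and $\epsilon>0$, every stage over $K$ has a refinement $\sigma'$ over $K$ with $\mathbb P(G_n(\sigma'))>1-\epsilon$. For $n\ge1$, its interval can be taken at most half as long as the original one.*

*Proof* The case $n=0$ is trivial. By induction, we may assume that $\sigma=(\varphi,K+Je,\tau)$ satisfies $\mathbb P(G_{n-1}(\sigma))>1-\epsilon/3$. Let $(u_n,\mu_n)$ be the $n$th query in the run on $\varphi$. Among more than $3/\epsilon$ short disjoint closed subintervals of $J$, one interval $J'$ satisfies $\mathbb P(\langle u_n,e\rangle\in J')<\epsilon/3$. Put $M'=K+J'e$ and $\varphi'=\max\{\varphi,\tau d_{M'}^2\}$.

Consider the run on $\varphi'$ on the event $G_{n-1}(\sigma)\cap\{\langle u_n,e\rangle\notin J'\}$. By (10), it has the same first $n-1$ answers and the same $n$th query, and $u_n\notin M'$. Since $0\le\varphi'\le d_{M'}^2$, we have $\partial\varphi'=\{0\}$ on $M'$. As $u_n-w_n\in\mu_n\partial\varphi'(w_n)$, it follows that $w_n\notin M'$.

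Hence, with probability greater than $1-2\epsilon/3$, the run on $\varphi'$ has $\varphi'(w_j)>0$ for all $j\le n$. The events $G_n((\varphi',M',\tau'))$ increase to this event as $\tau'\downarrow0$, so a small $\tau'$ gives the claim. □

**Lemma 4.2** *Let $\epsilon>0$, $n_0\in\mathbb N$, and let $\sigma$ be a stage over $K$ with $J\subset[0,\epsilon/2]$. There are a refinement $\sigma'$ over $K$, an index $n>n_0$ and an event of probability greater than $1-\epsilon$ on which*
$$\|x_n^\psi-P_K(0)\|<\epsilon\qquad\forall\psi\in[\sigma'].$$

*Proof* Lemma 4.1 gives successive refinements $\sigma_k$ over $K$ such that $\mathbb P(G_k(\sigma_k))>1-\epsilon/2$ and the intervals shrink to a point $s\in[0,\epsilon/2]$. The limit function has the zero set $K+se$, whose nearest point to $0$ is $P_K(0)+se$. By admissibility, there is $n>n_0$ with
$$\mathbb P\big(\|x_n^{\varphi_\infty}-P_K(0)-se\|<\epsilon/2\big)>1-\epsilon/2 .$$
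Take $\sigma'=\sigma_n$ and intersect this event with $G_n(\sigma_n)$. Since $\varphi_\infty\in[\sigma_n]$, the conclusion follows from (10). □

**Lemma 4.3** *Let $\sigma=(\varphi,M,\tau)$ be a stage, and let $p_1,\dots,p_k,z$ be a chain of nonzero points in $\Pi\cap\operatorname{int}_EM$. For $\epsilon>0$ and $n_0\in\mathbb N$, there are a refinement $\sigma'=(\varphi',M',\tau')$ and indices $n_0<n_1<\dots<n_k$ such that*

(i) $\|v-z\|<\epsilon$ *for all $v\in M'$;*

(ii) *on an event of probability greater than $1-\epsilon$, we have $\|x_{n_j}^\psi-p_j\|<\epsilon$ for all $j$ and all $\psi\in[\sigma']$.*

*Proof* For $t>0$, we have $\langle p_j,(1+t)z-p_j\rangle\ge t\|p_j\|^2>0$. Taking $t$ small, we find a closed ball $\Delta$ of $\Pi$ about $(1+t)z$ with three properties: it lies in $\operatorname{int}_EM$, it lies within distance less than $\epsilon/2$ of $z$, and $\langle p_j,v-p_j\rangle\ge0$ for all $v\in\Delta$ and all $j$. Put
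$$K_j=\operatorname{conv}(\{p_j,\dots,p_k\}\cup\Delta),\qquad K_{k+1}=\Delta .$$
These sets decrease. By the chain property and (3), $P_{K_j}(0)=p_j$ for $j\le k$.

As $K_1$ is a compact subset of $\operatorname{int}_EM$, there is a nondegenerate interval $J\subset[0,\epsilon/(2k)]$ with $K_1+Je\subset M$. Refine $\sigma$ to this set by (9). For $j=1,\dots,k$, apply Lemma 4.2 over $K_j$ with $\epsilon/k$ and $n_{j-1}$. After each application, use (9) to replace $K_j$ by $K_{j+1}$, keeping the current interval. The last stage satisfies (i). Since the classes $[\sigma]$ decrease under refinement, the intersection of the $k$ events gives (ii). □

**Theorem 4.1** *Let $p_1,\dots,p_k,z$ be a chain of nonzero points which spans a proper subspace of $H$, with $\|z\|\le1$. For every admissible method and every $\epsilon>0$, there are a test function with a unique zero $x^*$ and indices $n_1<\dots<n_k$ such that*
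$$\|x^*-z\|<\epsilon,\qquad\mathbb P\big(\|x_{n_j}-p_j\|<\epsilon\ \text{ for all }j\big)>1-\epsilon .$$

*Proof* Let $\Pi$ be the span of the chain, $e\perp\Pi$ a unit vector and $E=\Pi+\mathbb Re$. By (4), the chain lies in the unit ball. Apply Lemma 4.3 to the stage $(d_{E\cap B}^2,E\cap B,1)$ and choose $x^*\in M'$. The function $\max\{\varphi',\tau'\|\cdot-x^*\|^2\}$ belongs to $[\sigma']$ and vanishes only at $x^*$. □

In infinite dimension, then, every admissible method can be made to follow any such chain, while Algorithm 3.1 produces nothing but chains. For rebounds, this has the following consequence.

**Theorem 4.2** *Let $\dim H\ge3$. On the class of test functions, every admissible method satisfies $R(\delta)\ge R_*(\delta)$ for all $\delta\in(0,1)$. Hence Algorithm 3.1 has the least possible rebound modulus, and no admissible method satisfies $D_m^2\le cD_0D_n$ for all $m\ge n$ and all test functions with a constant $c<2/\sqrt3$.*

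*Proof* For $\delta'\in(0,\delta)$, apply Theorem 4.1 to the chain of Lemma 2.2 with parameter $\delta'$ and $\|z\|=1$. We obtain $n<m$ such that, with positive probability,
$$|D_0-1|<\epsilon,\qquad D_n<\delta'+2\epsilon,\qquad D_m>R_*(\delta')-2\epsilon .$$
For small $\epsilon$ we have $D_n\le\delta D_0$, so $R(\delta)\ge(R_*(\delta')-2\epsilon)/(1+\epsilon)$. Let $\epsilon\to0$ and then $\delta'\to\delta$. The last assertion is the case $\delta=1/\sqrt3$. □

We now show that the rebounds need not stop, even on one fixed problem.

**Theorem 4.3** *Let $\dim H\ge3$, and let $h:[0,\infty)\to[0,\infty)$ be nondecreasing with $h(t)/t^2\to\infty$ as $t\downarrow0$. For every admissible method, there is a test function with a unique zero $x^*\ne0$ on which, almost surely,*

(i) $D_m>\sqrt{D_0D_n}$ *for pairs $n<m$ with $n$ arbitrarily large;*

(ii) *there are indices $n_1<m_1<n_2<m_2<\cdots$ with $D_{m_j}>D_{n_j}$ and $\sum_jh(D_{m_j}-D_{n_j})=\infty$.*

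*Proof* Take $\dim E=3$ and start from the stage $(d_{E\cap B}^2,E\cap B,1)$. We refine it in rounds $l=1,2,\dots$. In round $l$, choose a nonzero point $z$ in the interior of the current set $M$ and a two-dimensional subspace $\Pi\subset E$ containing $z$. Apply Lemma 4.3 to the chain specified below, with $n_0$ larger than all indices used so far and with $\epsilon<\min\{2^{-l},\|z\|\}$.

*Odd rounds.* Take the chain $p,q,z$ of Lemma 2.2, with $\delta$ so small that it lies in $\operatorname{int}_EM$. By (6), $\|z-q\|^2>\|z\|\|z-p\|$. Choose $\epsilon$ so small that
$$\|z-q\|-2\epsilon>\sqrt{(\|z\|+\epsilon)(\|z-p\|+2\epsilon)}.\tag{11}$$

*Even rounds.* Take the chain of Lemma 2.3 with $U=\Pi\cap\operatorname{int}_EM$. Since $k\ge c\theta^{-2}$, we can choose $\theta$ so small that $k\,h(c\theta)\ge1$. Then choose $\epsilon\le c\theta/4$.

The diameters of the sets $M$ tend to zero, so the limit function has a unique zero $x^*$. It satisfies $\|x^*-z\|<\epsilon$ for the data of every round, and in particular $x^*\ne0$. The limit function belongs to the class of every stage. By the Borel–Cantelli lemma, its run almost surely satisfies Lemma 4.3(ii) in all but finitely many rounds.

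In each such odd round, (11) gives a pair as in (i). In each such even round, the error rises by at least $2c\theta-4\epsilon\ge c\theta$ over each of $k$ disjoint intervals of indices. That round contributes at least $1$ to the sum in (ii). □

**Remark 4.1** Take $h(t)=t^2\log(1/t)$ near $0$. The rises in (ii) tend to zero, so their $p$th powers are not summable for any $p\in(0,2)$. In particular, $\sum\|x_{n+1}-x_n\|=\infty$. Thus the square in (8) cannot be replaced by any nondecreasing function of larger order at zero.

**Remark 4.2** The query $(u,1)$ determines the value and the gradient of the Moreau envelope of $\varphi$ at $u$, and the envelope has the same zero set. Therefore Theorems 4.1–4.3 also apply to first-order methods for the nearest minimizer of a convex function with $1$-Lipschitz gradient, even when the minimal value is known.

## 5 A monotone method in low dimension

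The lower bound $R\ge R_*$ used convergence only in Lemma 4.2, and only on two-dimensional solution sets with empty interior. We now show that solution sets of intermediate dimension are the real obstacle. The method in this section serves as an existence proof, and no efficiency is claimed for it.

Let $H$ be finite-dimensional. Let $S:H\to H$ satisfy Condition 2, with $\emptyset\ne\Omega=Fix(S)\subset Z_0$ for a known closed ball $Z_0$. Fix a dense sequence $\{u_n\}$ in $H$.

**Algorithm 5.1** Start with $x_0=0$ and $j=1$. For $n\ge1$:

**Step 1.** Put
$$Z_n=\begin{cases}\{z\in Z_{n-1}:\|Su_n-z\|\le\|u_n-z\|\}&\text{if }Su_n\ne u_n,\\ \{z\in Z_{n-1}:\langle z,u_n-z\rangle\ge0\}&\text{if }Su_n=u_n.\end{cases}$$

**Step 2.** Test the points $v=(1-2^{-l})P_{Z_n}(0)$, $j\le l\le n$, against the conditions
$$\|v-z\|\le\|x_{n-1}-z\|\qquad\forall z\in Z_n,\tag{12}$$
$$\|p-z\|<\|v-z\|\qquad\forall p,z\in Z_n\ \text{ with }\langle p,z-p\rangle\ge0.\tag{13}$$
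If some point passes both tests, accept the first such point as $x_n$ and increase $j$ by one. Otherwise put $x_n=x_{n-1}$.

Test (12) protects the present error, and test (13) ensures that a later move remains possible.

**Theorem 5.1** *Under the assumptions of this section, Algorithm 5.1 satisfies $D_{n+1}\le D_n$ for all $n$. If $\Omega$ is a point or a segment, or has nonempty interior, then $x_n\to x^*$. In particular, the algorithm always converges to $x^*$ when $\dim H\le2$.*

*Proof* The sets $Z_n$ are compact and convex, and they contain $x^*$ by B1 and (3). Hence (12) gives monotonicity. This also settles the case $x^*=0$, so assume $x^*\ne0$.

Let $Z=\bigcap Z_n$ and $z\in Z$. Along a subsequence with $u_n\to z$, we have $\|Su_n-z\|\le\|u_n-z\|\to0$, so $z\in\Omega$ by B2. If $\Omega$ has interior points, the $u_n$ lying in $\Omega$ are dense in it, and (3) gives $z=x^*$. In all cases of the theorem, $Z$ is therefore a point or a segment. Moreover, $P_Z(0)=x^*$, and $P_{Z_n}(0)\to x^*$ by compactness.

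If infinitely many points are accepted, then $j\to\infty$ and $x_n\to x^*$. Suppose instead that $j$ and $x_n=\hat x$ are eventually constant. We claim that
$$\|x^*-z\|<\|\hat x-z\|\qquad\forall z\in Z.$$
If $\hat x$ was accepted, this is (13) with $p=x^*$. Otherwise $\hat x=0$, and it follows from (3) and (4). By compactness, there is $l\ge j$ such that $v_*=(1-2^{-l})x^*$ satisfies
$$\|v_*-z\|<\|\hat x-z\|\qquad\forall z\in Z.\tag{14}$$

Now let $p,z\in Z$ with $\langle p,z-p\rangle\ge0$. On a line containing $Z$, use an arclength coordinate $t$ whose origin is the point of the line nearest to $0$. The assumption reads $t_p(t_z-t_p)\ge0$, so $t_p$ lies between $0$ and $t_z$. Also, $t_{x^*}$ lies between $0$ and $t_p$. Consequently,
$$\|p-z\|\le\|x^*-z\|<\|v_*-z\|,\tag{15}$$
where the last inequality uses $\langle x^*,z-x^*\rangle\ge0$ and $x^*\ne0$.

If $(1-2^{-l})P_{Z_n}(0)$ failed (12) or (13) for infinitely many $n$, a convergent subsequence of the violating points would contradict (14) or (15). So a further point is accepted, which is a contradiction. □

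With $S=\operatorname{prox}_\varphi$ and $Z_0=B$, Algorithm 5.1 is admissible when $\dim H\le2$, and it has $R(\delta)\le\delta<R_*(\delta)$. The assumption $\dim H\ge3$ in Theorems 4.2 and 4.3 is thus necessary.

## 6 Worst-case examples

We return to the two algorithms of [8]. Both examples use $N=1$, $C=H$, $f=0$ and a mapping $S$ equal to a constant $z$ outside a finite set $V\not\ni z$. Suppose that $Sv\ne v$ and $\|Sv-z\|\le\|v-z\|$ for $v\in V$. Then $Fix(S)=\{z\}$ and Condition 2 holds, since a sequence with $Su_n-u_n\to0$ eventually avoids $V$ and so tends to $z$.

**Example 1** *Let $\dim H\ge2$ and fix parameters satisfying Condition 3. On the problems satisfying Conditions 1 and 2, Algorithm 1.1 has $R(\delta)=\sqrt{\delta(2-\delta)}$. Moreover, for $\delta<\beta<R(\delta)$, there is no bound, uniform over these problems, on the number of passages of $D_n/D_0$ from at most $\delta$ to at least $\beta$.*

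*Proof* As in Theorem 3.1, we have $x^*\in Q_n$ and $x_{n+1}\in Q_n$. By (4), $D_n\le D_0$ and $\|x_n\|$ is nondecreasing. Hence, for $m\ge n$,
$$D_m^2\le D_0^2-\|x_m\|^2\le D_0^2-\|x_n\|^2\le D_n(2D_0-D_n).$$

For the converse, note that $f=0$ gives $y_{n+1}=x_n$. Then $\varepsilon_n\ge0$ because $\kappa>1$, and so $C_n=\{v:\|z_{n+1}-v\|\le\|x_n-v\|\}$.

Work in a plane with polar coordinates, and let $z$ be the unit vector of angle $0$. Put $r=1-\delta$. Choose $\alpha\in(0,\pi/2)$ with $\cos\alpha>r$ and $1-2r\cos\alpha+r^2>\beta^2$, which is possible since $\beta^2<1-r^2$.

Given positive integers $k$ and $L$, define points $v_1,v_2,\dots$ as follows. Go from $v_1=0$ to $rz$ in $L$ equal steps. Then move the angle from $0$ to $\alpha$ and back, $k$ times, in steps of $\alpha/L$, dividing the radius by $\cos(\alpha/L)$ at each step. The radii increase strictly and $\langle v_n,v_{n+1}-v_n\rangle\ge0$. For fixed $k$, the last radius tends to $r$ as $L\to\infty$.

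For all these points except the last, put
$$\nu_n=\frac{v_{n+1}}{\|v_{n+1}\|},\qquad b_n=\langle v_{n+1}-v_n,\nu_n\rangle>0,\qquad Sv_n=v_n+\frac{2b_n}{1-\gamma_n}\nu_n .$$
The inequality $\|Sv_n-z\|\le\|v_n-z\|$ is equivalent to $b_n/(1-\gamma_n)\le\langle z-v_n,\nu_n\rangle$. As $L\to\infty$, the left side tends to $0$ uniformly in $n$, while the right side is at least $\cos\alpha-r-o(1)$. So $S$ satisfies Condition 2 for large $L$.

If $x_n=v_n$, then $z_{n+1}=v_n+2b_n\nu_n$ and $C_n=\{v:\langle v,\nu_n\rangle\ge\|v_{n+1}\|\}$. The point $P_{C_n}(0)=v_{n+1}$ lies in $Q_n$, so $x_{n+1}=v_{n+1}$. The algorithm therefore follows the prescribed points. For large $L$, each of the $k$ sweeps starts with error at most $\delta$ and has error greater than $\beta$ at the angle $\alpha$. □

**Example 2** *Let $H=\mathbb R$. For any parameters allowed in [8], the viscosity method [8, Algorithm 4.1] with $F(x)=x-x_0$ and $\mathscr L(x,y)=\frac12|x-y|^2$ has $R(\delta)\ge1$ for every $\delta\in(0,1)$.*

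*Proof* For $f=0$ and $x_0=0$, the method reads
$$t_n=(1-\alpha_n)x_n,\qquad x_{n+1}=\gamma_nt_n+(1-\gamma_n)St_n,$$
where $\alpha_n,\gamma_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sup\gamma_n<1$.

First take $S\equiv1$. Then $0\le t_n\le x_n<1$ and $1-x_{n+1}\le\gamma_n(1-x_n+\alpha_n)$, so $x_n,t_n\to1$. Hence there is $n$ such that $D_n\le\delta$ and $t_n$ differs from all earlier $t_j$. Given $\epsilon>0$, choose $m$ with $\prod_{j=n}^{m-1}(1-\alpha_j)<\epsilon$.

For $j=n,\dots,m-1$ in turn, redefine $St_j=t_j+s_j$ with $0<s_j<\min\{1-t_j,\epsilon/m\}$. Since $t_{j+1}$ is strictly increasing in $s_j$, we can make it differ from all earlier values, so that the previous steps are unchanged. The resulting mapping satisfies Condition 2 with $Fix(S)=\{1\}$, and $x_m<2\epsilon$. Thus $D_m>1-2\epsilon$, while $D_0=1$. □

## 7 Conclusion

From dimension three on, oscillation of the error is forced by the task of finding the nearest solution from proximal and local information. The least possible rebound modulus is $R_*$, and quadratic variation is the strongest variation bound that can be guaranteed. Under Conditions 1–3, the parallel hybrid method attains both once it retains its halfspaces $Q_n$. Without them, its worst rebound from a small error is larger by a factor tending to $\sqrt2$, and the number of such rebounds has no uniform bound. In the plane, the nearest point of a fixed point set contained in a known ball can be approached with no rebound at all.
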